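# Comparing and Enforcing ODRL Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

ODRL agreements limit how often an asset may be used, and a use can often be charged to any of several policies. Pucella and Weissman gave a fragment of ODRL in which a single request is decided in polynomial time. For that fragment, with bounds in binary and with payments and attributions fixed in advance, we determine the complexity of deciding whether one set of agreements permits every sequence of requests that another does. The problem is EXPSPACE-complete. It is coNEXP-complete without negation or exclusive disjunction, and $\Pi_2^p$-complete if, in addition, no disjunction mixes user constraints with count constraints. When bounds depend linearly on a parameter $N$, it is undecidable whether two negation-free policies let every user print $N$ times, in any order, for all $N$. In the smallest of the three classes, such questions are decidable. Finally, deciding whether uses can be charged irrevocably as they occur, at no loss to the users, is EXPTIME-complete, even for two conjunctive policies.

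## 1 Introduction

The Open Digital Rights Language, ODRL [Iannella 2002], lets the owner of an asset say who may use it and how often. A publisher can write "Alice and Bob may print the report five times between them", or "Bob may print the report until Alice has done so". Pucella and Weissman [2006] gave the language a formal semantics and found a large fragment in which a request can be decided in polynomial time. Their algorithm is given an *environment*, which records how often each subject has invoked each policy. They point out that ODRL is silent on how this record is kept, and their semantics leaves the matter aside.

The difficulty is that the record is not determined by what the users have done. Suppose that one policy gives Alice and Bob a single print between them, and a second does the same for Alice and Charlie. Alice prints. If her print is charged to the first policy, then Bob is turned away; if it is charged to the second, then Charlie is. To know what an agreement offers, we must consider whole sequences of requests and all the ways of charging them.

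Two questions follow. The first is *comparison*: does a proposed set $B$ of agreements permit every sequence of requests that a set $A$ permits? The second is *enforcement*: what must a system remember, and when can it commit to a charge, if it is to grant exactly the permitted sequences?

We answer both questions for the polynomial-time fragment of Pucella and Weissman, with bounds in binary and with payments and attributions fixed in advance. Call a set of agreements *positive* if it uses neither $\mathsf{not}$ nor $\mathsf{xor}$. Call it *uniform* if, in addition, no disjunction tests both who the user is and how many uses have been made. The table gives our results on comparison. Its last column concerns templates, whose bounds are linear in a parameter $N$.

| $B$ is | Comparison | Comparison for all $N$ |
|---|---|---|
| uniform | $\Pi_2^p$-complete | decidable |
| positive | coNEXP-complete | undecidable |
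| arbitrary | EXPSPACE-complete | undecidable |

The middle row is our main result. A positive agreement has counters that only increase and permissions that only expire. Even so, there is one fixed positive template, with two policies, for which it is coNEXP-complete to decide, given $N$, whether every user can print $N$ times regardless of the order of requests. The idea is that the order in which two subjects make their requests spells out $N$ bits, and that a choice of charges can read any one of them.

The same boundary governs memory. After $t$ requests, a monitor for a uniform $B$ needs only $|B|^{O(1)}\log t$ bits, whereas a positive agreement of size $O(\log N)$ can require $\Omega(N)$ bits after $O(N)$ requests. One would rather charge each request at once and keep only the counts. We show that deciding whether this can be done without loss is EXPTIME-complete, and undecidable for templates, even if conjunction is the only connective.

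The closest earlier work is that of Barth and Mitchell [2006]. For licenses used in digital music players, they showed that authorizing one given sequence of actions is NP-complete. They also showed that every online allocation of actions to rights is non-monotonic, and they found the maximal class of licenses on which this can be avoided. Our questions quantify over all sequences. Holzer, Katzenbeisser, and Schallhart [2004] model ODRL agreements by automata. For the later ODRL 2.2, Salas et al. [2025; 2026] compare policies through query answering and normalization, and Mustafa et al. [2026] decide conflicts among temporal constraints. Bonatti, Fornara, and Harth [2025] define comparison as trace containment but, as Mustafa et al. note, give no decision procedure. We know of no earlier complexity classification for comparison when the policy to be charged is a matter of choice. The techniques that we borrow from automata theory are credited where they are used.

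Section 2 recalls the language, and Section 3 extends its semantics to sequences of requests. Section 4 defines the problems and states the results. Section 5 draws consequences for the design of ODRL, and Section 6 concludes. The proofs are in Appendix A.

## 2 The ODRL Language

We use the abstract syntax of Pucella and Weissman without negated policy sets. This is the fragment that they prove tractable.

$$
\begin{aligned}
agr &::= \textbf{agreement for } prin_u \textbf{ about } asset \textbf{ with } ps\\
ps &::= prq \longrightarrow pol \mid prq \longmapsto pol \mid \mathsf{and}[ps,\ldots,ps]\\
pol &::= prq \Longrightarrow_{id} act \mid \mathsf{and}[pol,\ldots,pol]\\
prq &::= \mathsf{true} \mid cons \mid req \mid \mathsf{not}[cons] \mid \mathsf{and}[prq,\ldots] \mid \mathsf{or}[prq,\ldots] \mid \mathsf{xor}[prq,\ldots]\\
cons &::= prin \mid \mathsf{count}[n] \mid prin\langle\mathsf{count}[n]\rangle \mid \mathsf{forEachMember}[prin; cons,\ldots]
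\end{aligned}
$$

A principal $prin$ is a subject or a group of principals. By a *policy* we mean an expression $prq\Longrightarrow_{id} act$, and by a *policy set* an expression $prq\longrightarrow pol$ or $prq\longmapsto pol$. A subject in $prin_u$ may invoke a policy if the prerequisites of both the policy and its policy set hold. A policy set written with $\longmapsto$ is *exclusive*: it also forbids its actions to subjects outside $prin_u$.

The *user constraint* $prin$ says that the requesting subject belongs to $prin$. The *count constraint* $prin\langle\mathsf{count}[n]\rangle$ says that the subjects in $prin$ have together made fewer than $n$ invocations. In the prerequisite of a policy, it counts invocations of that policy. In the prerequisite of a policy set, it counts invocations of all policies in the set. The count constraint $\mathsf{count}[n]$ does the same for $prin_u$. The constraint $\mathsf{forEachMember}$ is the conjunction of its constraints, with each member of $prin$ in turn playing the role of $prin_u$. A requirement $req$ asks that certain payments or attributions have been made, and depends on neither the subject nor the counts.

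A *portfolio* is a finite set of agreements whose policies have distinct identifiers. We write $|A|$ for the length of a portfolio $A$, with numbers in binary. A portfolio is

- *positive* if it contains neither $\mathsf{not}$ nor $\mathsf{xor}$;
- *uniform* if it is positive and no $\mathsf{or}$ has both a user constraint and a count constraint in its scope;
- *conjunctive* if it is positive and contains no $\mathsf{or}$.

**Example 2.1.** The prerequisite $\mathsf{or}[Alice,\mathsf{prePay}[5]]$ may occur in a uniform portfolio, and so may $\mathsf{or}[Alice\langle\mathsf{count}[2]\rangle, Bob\langle\mathsf{count}[3]\rangle]$. The prerequisite $\mathsf{or}[Bob, Bob\langle\mathsf{count}[3]\rangle]$ may not. It admits Bob always, and everyone else until Bob's third use. ∎

A *template* $B$ is a portfolio whose bounds are expressions $mN+n$ with integer coefficients. For $N\geq1$, the portfolio $B_N$ is obtained by evaluating the bounds, with negative values read as $0$.

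## 3 A Semantics for Histories

Fix a record of payments and attributions, which is part of the input to every problem below. Each requirement is then a constant that can be computed in polynomial time. Our lower bounds use neither requirements nor exclusive policy sets.

A *request* is a triple $(s,act,asset)$, and a *history* is a word of requests. A *rule* is a pair $e=(s,id)$, where $id$ identifies a policy and $s$ belongs to the user of its agreement. It is a rule *for* the request in which $s$ performs that policy's action on that agreement's asset. A *state* $x$ assigns a natural number to each rule; $x(s,id)$ is the value $count(s,id)$ of Pucella and Weissman. We write $x(S)$ for the sum of $x$ over a set $S$ of rules, and $\mathbf 1_e$ for the unit vector at $e$.

The *guard* of $(s,id)$ is the conjunction of the two prerequisites above $id$, evaluated for $s$. It is a Boolean circuit of polynomial size whose inputs are *atoms* $x(S)<n$. In a positive portfolio, guards are *antitone*: a guard that holds at $x$ holds at every $x'\leq x$.

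A state has a *conflict* if the guard of some rule holds although an exclusive policy set forbids its request. By the proofs of Lemmas 4.2, 4.4, and 4.5 of Pucella and Weissman, their semantics grants a request exactly when there is no conflict and the guard of some rule for the request holds. We therefore conjoin "there is no conflict" to every guard. In a positive portfolio this conjunct is either false at the zero state, so that nothing is ever granted and all rules can be discarded, or true at every state. So we may ignore it when reasoning about a given positive portfolio.

As in the examples of Pucella and Weissman, each action is justified by one policy. A *run* is a sequence $e_1\ldots e_t$ of rules such that the guard of each $e_i$ holds at $\sum_{j<i}\mathbf 1_{e_j}$. It *reaches* the state $\sum_{j\le t}\mathbf 1_{e_j}$, and it is a run *on* the history formed by its requests. We say that the $i$th request is *charged* to the policy of $e_i$. A history is *permitted* by $A$ if $A$ has a run on it, and $L(A)$ is the set of permitted histories. Since counts only grow, an atom changes value at most once along a run.

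**Example 3.1.** The agreement in the introduction has the two policies
$$\mathsf{and}[\{Alice,Bob\},\mathsf{count}[1]]\Longrightarrow \mathsf{print},\qquad \mathsf{and}[\{Alice,Charlie\},\mathsf{count}[1]]\Longrightarrow \mathsf{print}.$$
It permits both "Alice, Bob" and "Alice, Charlie", but the two runs begin with different rules. ∎

## 4 Queries

### 4.1 Formal Definition

We write $A\sqsubseteq B$ if $L(A)\subseteq L(B)$, and call $A$ and $B$ *equivalent* if $L(A)=L(B)$. A basic instance of comparison asks whether an agreement honors a quota. Given an agreement for a group $U$, let $\mathit{Quota}_N$ be the agreement for the same group and asset whose only policy is
$$\mathsf{or}\big[\,\mathsf{and}[s,\ s\langle\mathsf{count}[N]\rangle] : s\in U\,\big]\Longrightarrow\mathsf{print}.$$
It permits the histories in which no subject prints more than $N$ times.

A *monitor* for $B$ is a deterministic machine that receives requests one at a time. It grants a request $r$ exactly when $wr\in L(B)$, where $w$ is the history granted so far. Its *memory* is what it retains between requests.

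A *charging strategy* for $B$ chooses a rule for each request as it arrives, knowing only the requests so far, and produces a run on every history in $L(B)$. We say that $B$ is *enforceable online* if it has a charging strategy. The agreement of Example 3.1 has none. In automata theory, this property is called history-determinism.

### 4.2 Complexity

We begin with comparison.

**Theorem 4.1.** *Deciding whether $A\sqsubseteq B$, for an arbitrary portfolio $A$, is*

(a) *$\Pi_2^p$-complete if $B$ is uniform,*

(b) *coNEXP-complete if $B$ is positive, and*

(c) *EXPSPACE-complete if $B$ is arbitrary.*

*The lower bounds hold when $A$ has one policy and $B$ has two, with both conjunctive in (a) and both positive in (b). Equivalence of two portfolios in one of the three classes has the same complexity.*

*Proof.* See Appendix A. ∎

In the positive case, all of the hardness can be placed in a single number.

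**Theorem 4.2.**

(a) *There is a fixed positive template $B$, with two policies, such that deciding $\mathit{Quota}_N\sqsubseteq B_N$, given $N$ in binary, is coNEXP-complete.*

(b) *It is undecidable, given a positive template $B$ with two policies, whether $\mathit{Quota}_N\sqsubseteq B_N$ for all $N$.*

(c) *It is decidable, given any template $A$ and a uniform template $B$, whether $A_N\sqsubseteq B_N$ for all $N$.*

*Proof.* See Appendix A. ∎

Two lemmas explain the gap between positive and uniform portfolios. The first says that the order of requests can stand for a quantifier over sets. Let $[N]=\{1,\ldots,N\}$. A *simple inequality* has the form $\sum_j\epsilon_jt_j<mN+n$, where $m,n$ are integers and the coefficients $\epsilon_j\in\{-1,0,1\}$ are not all zero.

**Lemma 4.3.** *Let $\varphi(t_1,\ldots,t_k,\beta_1,\ldots,\beta_k)$ be a Boolean combination of simple inequalities and Boolean variables $\beta_j$. One can compute a positive template $B$ with two policies such that, for every $N\geq1$, we have $\mathit{Quota}_N\sqsubseteq B_N$ if and only if*
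$$\forall F_1,\ldots,F_k\colon[N]\to\{0,1\}\quad \exists t_1,\ldots,t_k\in[N]\quad \varphi(t_1,\ldots,t_k,F_1(t_1),\ldots,F_k(t_k)).$$

The second says that a uniform portfolio sees very little of that order.

**Lemma 4.4.** *Let $B$ be uniform with at most $m$ policies, where $m\geq1$, and let $w$ be a history over $k$ requests. One can mark at most $(mk)^2$ positions of $w$ so that permuting requests within intervals of unmarked positions does not change the set of states reached by runs of $B$ on $w$.*

Both lemmas are proved in Appendix A. They also yield our bounds on memory.

**Theorem 4.5.**

(a) *Every uniform $B$ has a monitor that stores $|B|^{O(1)}\log(t+2)$ bits after $t$ requests.*

(b) *There is a positive template $B$, with two policies, such that every monitor for $B_N$ has at least $2^N$ possible memory contents after $11N$ requests.*

*Proof.* See Appendix A. ∎

It follows that every uniform portfolio equivalent to this $B_N$ has size $N^{\Omega(1)}$, although $B_N$ has size $O(\log N)$.

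Uniformity does not help if charges must be final.

**Theorem 4.6.** *Deciding whether a portfolio is enforceable online is EXPTIME-complete. It is undecidable whether all instances $B_N$ of a template are enforceable online. Both lower bounds hold for one conjunctive agreement with two policies.*

*Proof.* See Appendix A. ∎

History-determinism is known to be undecidable for Parikh automata [Erlich et al. 2022] and for vector addition systems [Bose et al. 2023]. A conjunctive agreement has no control states and no decrements, so the work in Theorem 4.6 is to recover both from upper bounds on sums of counts.

## 5 Discussion: Improving ODRL

Pucella and Weissman present disjunction as a means of abbreviation. Once counts are involved, it cannot be expanded away at polynomial cost, by Theorem 4.5. The trouble comes from disjunctions that mix users with counts, and we suggest that profiles of ODRL meant for automatic analysis be restricted to uniform agreements. The restriction is syntactic, and every agreement in the numbered examples of Pucella and Weissman meets it. It makes templates comparable by a solver for Presburger arithmetic, and it gives monitors a short summary of the past.

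A specification should also say when a charge becomes final. If charges can be revised, a uniform portfolio can be monitored exactly with little memory. If they cannot, users may lose rights that they appear to hold, and Theorem 4.6 shows that no polynomial-time test identifies the agreements in which this happens.

A stronger remedy is to remove the choice of policy altogether. Every portfolio is then enforceable online, and comparison becomes easier.

**Proposition 5.1.** *If $B$ has at most one rule for each request, then deciding $A\sqsubseteq B$ is in coNP.*

*Proof.* See Appendix A. ∎

This covers the case in which $B$ has one policy. The price is that users can no longer combine overlapping rights.

## 6 Conclusion

In the fragment of ODRL where single requests are easy, we have determined the complexity of comparing agreements and of deciding online enforceability. Comparison requires exponential time even without negation, and becomes undecidable when the bounds have a parameter. Excluding one form of disjunction as well brings it down to the second level of the polynomial hierarchy and restores decidability.

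Our results concern the semantics of Pucella and Weissman. We have not determined which of them carry over to the semantics proposed for ODRL 2.2. We also leave open the complexity of comparison when $B$ may exceed its bounds by a fixed percentage.

## A Proofs

We first prove the lemmas needed for the upper bounds. Let $\Sigma=\{r_1,\ldots,r_k\}$ be the set of requests that have a rule in $A$ or in $B$. Truncating every count at the largest bound changes no atom. So $L(A)$ is accepted by a nondeterministic automaton whose states are the exponentially many truncated states, all accepting. We call it the automaton of $A$.

The first lemma adapts a known argument for languages closed under subwords [Bachmeier et al. 2015; Zetzsche 2016].

**Lemma A.1.** *If $B$ is positive and $A\not\sqsubseteq B$, then $L(A)\setminus L(B)$ contains a history of at most exponential length.*

*Proof.* Let $U(w)$ be the set of truncated states of $B$ that dominate some truncated state reached on $w$. Then $w\in L(B)$ if and only if $U(w)\neq\emptyset$. Counts only grow, so $U(wr)\subseteq U(w)$. Guards are antitone, so $U(wr)$ is the upward closure of the set of $r$-successors of states in $U(w)$. In particular, it depends only on $U(w)$ and $r$.

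Take a shortest counterexample and a run of $A$ on it. No two prefixes have both the same truncated state of $A$ and the same value of $U$, since the factor between them could be deleted. If the automata have $S_A$ and $S_B$ states, then $U$ takes at most $S_B+1$ values along the history, so its length is less than $S_A(S_B+1)$. ∎

**Proof of Lemma 4.4.** Call each policy and each policy set a *unit*, and identify it with its set of rules. By uniformity, a prerequisite is a conjunction of formulas, each free of counts or independent of the subject. Delete the rules for which a count-free conjunct fails. Each unit $U$ then has an antitone condition $\theta_U$ on the counts of its own rules, and the guard of a rule is the conjunction of $\theta_U$ over its two units. Hence:

> (∗) A sequence of rules with sum $x$ is a run if and only if $\theta_U$ holds at $x-\mathbf 1_{e}$ for every unit $U$ that is used, where $e$ is the last rule of $U$ in the sequence.

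Let $w$ have length $t\geq1$. For a position $i$, let $\mathit{Last}(i)$ consist of the last $m$ occurrences of each request among positions $1,\ldots,i$, or all occurrences if there are fewer. Mark the positions in
$$M(w)=\bigcup_{i\in \mathit{Last}(t)}\mathit{Last}(i).$$
There are at most $(mk)^2$ of them, and they include $\mathit{Last}(t)$.

Fix a state $x$ reached on $w$. In a run, call a position *closing* if it is the last one charged to its policy. Among the runs on $w$ that reach $x$, choose one that maximizes the sum of the closing positions. We claim that its closing positions are marked.

Let $i$ be closing, and let $U$ be the policy set of $e_i$. Put $i^*=t$ if $i$ is the last position of $U$, and otherwise let $i^*$ be the last position of $U$. Suppose that $i\notin\mathit{Last}(i^*)$. Then at least $m$ positions in $(i,i^*]$ carry the request $w_i$. At most $m-1$ of them are closing, so one of them, $j$, is not. Exchange $e_i$ and $e_j$, and observe the following.

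- The rule $e_i$ is still last in its policy.
- If $i$ was last in $U$, then $e_i$ is still last in $U$. Otherwise $j<i^*$, because $i^*$ is closing, and $i^*$ is still last in $U$.
- Both units of $e_j$ have their last positions after $j$, and these are unaffected.

By (∗), the result is a run on $w$ that reaches $x$. One closing position has moved from $i$ to $j$ and the others are unchanged, a contradiction. So $i\in\mathit{Last}(i^*)$. The last position of every policy set is therefore in $\mathit{Last}(t)$, and every closing position is in $M(w)$.

Now let $w'$ be obtained by permuting within unmarked intervals, and permute the rules in the same way. No rule crosses a marked position, so each unit keeps its last rule. By (∗), $x$ is reached on $w'$.

For the converse, it suffices to show that $M(w')=M(w)$. Let $i\in\mathit{Last}(t)$, and recall that $t$ is itself such a position. For every marked $j\leq i$, the interval $(j,i]$ contains the same multiset of requests in $w$ and $w'$. So the set $\mathit{Last}(i)$ computed in $w$ is contained in the one computed in $w'$. The two have the same size, since $[1,i]$ also contains the same multiset in both words. So they are equal, and $M(w')=M(w)$. ∎

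For $z\in\mathbb N^{K\times k}$, let $w(z)=\prod_{i=1}^K r_1^{z_{i1}}\cdots r_k^{z_{ik}}$. The next proof cuts runs where atoms change, as is usual for threshold automata [Konnov et al. 2017].

**Lemma A.2.** *Suppose that $A$ has $d$ atoms.*

(a) *There is an existential Presburger formula $\mathit{Mem}_A(z)$, computable in time polynomial in $|A|$, $K$, and $k$, that holds exactly when $w(z)\in L(A)$. Its witnesses are at most $\max(1,|w(z)|)$. If $A$ is a template, the formula has $N$ as a further free variable.*

(b) *If $B$ is uniform with at most $m\geq1$ policies and $A\not\sqsubseteq B$, then there is a counterexample $w(z)$ of at most exponential length with $K=2((mk)^2+d)+1$.*

*Proof.* For (a), cut each of the $Kk$ powers in $w(z)$ into $2d+1$ consecutive, possibly empty, pieces. For each piece and each rule for its request, introduce a variable giving the number of uses of that rule. The states at the ends of the pieces are sums of these variables. The formula says that

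- the lengths of the pieces add up to the entries of $z$;
- each piece has length at most one, or every atom has the same value at its two ends; and
- the guard of each rule used in a piece holds at the start of the piece.

Guards are expressed with one 0/1 variable per gate. Every run can be cut in this way, because at most $d$ steps change an atom. Conversely, an atom with equal values at the ends of a piece is constant within it, so every solution gives a run. The bounds occur linearly, so $N$ can be left free.

For (b), take a counterexample from Lemma A.1 and a run of $A$ on it. Mark the positions given by Lemma 4.4 and those at which an atom of $A$ changes. Sort each maximal unmarked interval, moving the rules of $A$ with their requests. The atoms of $A$ are constant on each such interval in any order, so we still have a run of $A$. By Lemma 4.4, $B$ still has none. The sorted history has the required form. ∎

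We turn to the lower bounds. They use one asset and the action $\mathsf{print}$, so we identify requests with subjects. The user of each agreement is the group of all subjects in the construction. Let $A(\alpha)$ be the agreement with the single policy $\alpha\Longrightarrow\mathsf{print}$, and let $B(\alpha,\gamma_P,\gamma_Q)$ be the agreement with the policy set
$$\alpha\longrightarrow\mathsf{and}[\gamma_P\Longrightarrow_P\mathsf{print},\ \gamma_Q\Longrightarrow_Q\mathsf{print}].$$
For a group $G$, let $v(G)$ be the number of requests by its members so far, and let $p(G)$ and $q(G)$ be the numbers charged to $P$ and to $Q$. We omit braces around $G$. The constraint $G\langle\mathsf{count}[n]\rangle$ means $v(G)<n$ in $\alpha$, $p(G)<n$ in $\gamma_P$, and $q(G)<n$ in $\gamma_Q$. Since $v$ does not depend on the charges,
$$L(B(\alpha,\gamma_P,\gamma_Q))=L(A(\alpha))\cap L(B(\mathsf{true},\gamma_P,\gamma_Q)).\tag{1}$$
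When disjunction is available, the prerequisite $\mathsf{or}[\mathsf{and}[s,\gamma_s]:s\in S]$ gives each subject in $S$ its own guard $\gamma_s$ and excludes all other subjects.

**Proof of Lemma 4.3.** There is a subject $h$ and, for each $j\in[k]$, six subjects $c_j,d_j,f_j^0,f_j^1,a_j^0,a_j^1$.

Conjoin to $\varphi$ the inequalities $-t_j<0$, and push negations inward. The negation of a simple inequality is equivalent to a simple inequality, so we obtain a combination, by $\wedge$ and $\vee$, of simple inequalities and statements $\beta_j=b$. Make the replacements
$$t_j\mapsto p(c_j),\qquad -t_j\mapsto p(d_j)-N,\qquad (\beta_j=b)\mapsto \big(p(f_j^{1-b})<1\big),$$
and move multiples of $N$ to the right. The result is a positive prerequisite $\hat\varphi$. The template $B$ has $\alpha=\mathsf{true}$ and the following guards.

| Subject | Guard for $P$ | Guard for $Q$ |
|---|---|---|
| $c_j$, $d_j$ | $p(c_j,d_j)<N$ | $q(c_j,d_j)<N$ |
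| $f_j^b$ | $p(f_j^{1-b})<1$ | $q(f_j^{1-b})<1$ |
| $h$ | $\hat\varphi$ | excluded |
| $a_j^b$ | $p(f_j^b)<1\ \vee\ p(a_j^{1-b},d_j)<N$ | $q(f_j^b)<1\ \wedge\ q(a_j^b,d_j)<N$ |

Call a history *standard* if every subject occurs $N$ times, the subjects $c_j,d_j,f_j^b$ come first in some fixed order, then $h$, and then the subjects $a_j^b$ in any order. In a standard history, let $F_j(t)=b$ if the $t$th occurrence of $a_j^b$ precedes the $t$th occurrence of $a_j^{1-b}$. Every tuple of functions arises, since $F_j$ is encoded by
$$\prod_{t=1}^N a_j^{F_j(t)}\,a_j^{1-F_j(t)}.\tag{2}$$

We claim that a standard history is permitted if and only if $\varphi(t_1,\ldots,t_k,F_1(t_1),\ldots,F_k(t_k))$ holds for some $t_1,\ldots,t_k\in[N]$. Consider the possible charges in order.

- Each policy accepts at most $N$ of the $2N$ requests by $c_j$ and $d_j$, hence exactly $N$. Writing $t_j=p(c_j)$, we get $p(d_j)=N-t_j$ and $q(d_j)=t_j$. Every $t_j\in\{0,\ldots,N\}$ is possible.
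- Neither policy accepts both $f_j^0$ and $f_j^1$. So, for some $\beta_j$, all requests by $f_j^{\beta_j}$ go to $P$ and all requests by $f_j^{1-\beta_j}$ go to $Q$. Both values of $\beta_j$ are possible.
- The requests by $h$ can be charged exactly when all $t_j\geq1$ and $\varphi(t_1,\ldots,t_k,\beta_1,\ldots,\beta_k)$ holds.
- Let $b=\beta_j$. Every request by $a_j^{1-b}$ can, and must, go to $P$. A request by $a_j^b$ can go to $P$ exactly when it precedes the $t_j$th request by $a_j^{1-b}$, and $Q$ accepts up to $N-t_j$ requests by $a_j^b$. So all of these requests can be charged exactly when at least $t_j$ requests by $a_j^b$ precede the $t_j$th request by $a_j^{1-b}$. That is, $F_j(t_j)=\beta_j$.

This proves the claim. It remains to show that, if all standard histories are permitted, then so is every $w\in L(\mathit{Quota}_N)$. As $L(B_N)$ is closed under prefixes, we may assume that every subject occurs $N$ times in $w$. Take a run on the standard history $w^\circ$ that orders the subjects $a_j^b$ as $w$ does. Charge the $i$th occurrence of each subject in $w$ as in that run. The guards of $c_j$, $d_j$, and $f_j^b$ hold in any order, given the final totals above. At a request by $h$ or $a_j^b$, every count mentioned in the guard is at most its value at the corresponding request in $w^\circ$. Since guards are antitone, we have a run on $w$. ∎

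For conjunctive constructions, we declare each subject *open* to $P$, to $Q$, or to both, and we list *limits* of the forms $v(G)\leq n$, $p(G)\leq n$, and $q(G)\leq n$, with $n\geq0$. Each limit is written $G\langle\mathsf{count}[n+1]\rangle$. The prerequisite $\alpha$ is the conjunction of the $v$-limits. The prerequisite $\gamma_P$ is the conjunction of the $p$-limits and the user constraint listing the subjects open to $P$, and $\gamma_Q$ is analogous. We always add two *probes* $h_P$ and $h_Q$, open only to $P$ and only to $Q$ respectively, that occur in no limit.

A history is *admissible* if it meets the $v$-limits. An assignment of its requests to policies open to them is *sound* if it meets the $p$- and $q$-limits. Guards are tested just before a request is counted, so we have the following.

- **(F1)** $L(A(\alpha))$ consists of the histories whose proper prefixes are admissible.
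- **(F2)** A sound assignment is a run of $B(\mathsf{true},\gamma_P,\gamma_Q)$, and remains one if one more request is charged to any policy open to it.
- **(F3)** A run on a history that ends in $h_Ph_Q$ is sound.

**Proof of Theorem 4.1.** *Upper bounds.* Inclusion of nondeterministic automata is in PSPACE, which gives (c). For (b), guess a counterexample as in Lemma A.1 and test it on the two automata. For (a), Lemma A.2 shows that $A\not\sqsubseteq B$ if and only if there are $z$ and a witness for $\mathit{Mem}_A(z)$ such that nothing is a witness for $\mathit{Mem}_B(z)$. All these objects have polynomially many bits, so non-inclusion is in $\Sigma_2^p$.

*Lower bound for (a).* Deciding the truth of $\forall\vec u\,\exists\vec y\,\psi$, with $\psi$ in 3-CNF, is $\Pi_2^p$-complete [Wrathall 1976]. Take one subject for each literal. Universal literals are open only to $P$, and existential literals are open to both policies. The limits are
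$$v(\ell)\leq1,\qquad v(u,\neg u)\leq1,\qquad p(C)\leq|C|-1,\qquad q(y,\neg y)\leq1,$$
for each literal $\ell$, universal variable $u$, clause $C$ (viewed as a set of literals), and existential variable $y$. Let $A=A(\alpha)$ and $B=B(\mathsf{true},\gamma_P,\gamma_Q)$.

Suppose that the formula is true and $w$ is admissible. Choose $\vec u$ so that the universal literals in $w$ are false, and choose $\vec y$ to satisfy $\psi$. Charge false literals to $P$ and true ones to $Q$. This is sound, so $A\sqsubseteq B$ by (F1) and (F2).

Conversely, suppose that $A\sqsubseteq B$ and fix $\vec u$. Let $w$ list the false universal literals and all existential literals. Then $wh_Ph_Q\in L(A)$, so $w$ has a sound assignment by (F3). The literals charged to $Q$ are consistent, and we choose $\vec y$ to make them true. Each clause has a literal that is not charged to $P$. That literal is absent from $w$ or charged to $Q$, and in both cases it is true.

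*Lower bound for (b).* This follows from the lower bound in Theorem 4.2(a), proved below.

*Lower bound for (c).* We follow the method of Meyer and Stockmeyer [1972] and let $B$ accept the faulty encodings of a computation. The following corridor problem is EXPSPACE-complete [van Emde Boas 1997]. We are given tiles $T$, relations $H,V\subseteq T^2$, tiles $\tau_0,\tau_1$, and $W\geq2$ in binary. We ask whether some rectangle of width $W$ can be tiled so that horizontal neighbors are in $H$, vertical neighbors are in $V$, the first tile is $\tau_0$, and the last is $\tau_1$.

Let $\Delta=T\cup\{g,g',\#\}$. Encode a cell with tile $\tau$ as $\tau gg'$, and a tiling as $\triangleright\,\#\,row_1\,\#\cdots\#\,row_\ell\,\#\,\triangleleft$. A *pattern* consists of letters $x,y\in\Delta\cup\{\triangleright,\triangleleft\}$, disjoint sets $G,G'$ of such letters that contain neither $x$ nor $y$, and numbers $n,n'$. A word *matches* it if some occurrence of $x$ is followed by a later occurrence of $y$, with at most $n$ letters of $G$ and at least $n'$ letters of $G'$ between them. We use the following patterns.

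| $x,y$ | Between them |
|---|---|
| any pair not of the form $\triangleright\#$, $\#\tau$, $\tau g$, $gg'$, $g'\tau$, $g'\#$, $\#\triangleleft$ | no letter other than $x,y$ |
| $\triangleright,\triangleleft$ | no $g$ |
| $\#,\#$ | at most $W-1$ letters $g$ |
| $g,g$ | no $\#$, at least $W$ letters $g'$ |
| $(\tau,\tau')\notin H$ | at most one letter of $\{g,\#\}$ |
| $(\tau,\tau')\notin V$ | at most $W$ letters $g$, at least $W$ letters $g'$ |
| $\triangleright,\tau$ with $\tau\neq\tau_0$ | no $g$ |
| $\tau,\triangleleft$ with $\tau\neq\tau_1$ | at most one $g$ |

A pattern in the first line is matched exactly when $xy$ occurs as a factor. So a word of $\triangleright\Delta^*\triangleleft$ avoids the first two lines exactly when it lists one or more nonempty rows of cells. The next two lines force each row to have $W$ cells, and the last four express the tiling conditions. Thus the word matches no pattern if and only if it encodes a solution.

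Number the patterns $1,\ldots,\kappa$, and add subjects $f_1,\ldots,f_\kappa$ and $h$. Let $A$ permit the prefixes of the words in $f_1\cdots f_\kappa\triangleright\Delta^*\triangleleft\, h$. One policy does this. It allows each of $f_1,\ldots,f_\kappa,\triangleright,\triangleleft,h$ once, after its predecessor in this list, and it allows $\Delta$ while $v(\triangleright)\geq1$ and $v(\triangleleft)=0$.

The agreement $B$ has $\alpha=\mathsf{true}$. Policy $P$ accepts $f_i$ if $p(f_1,\ldots,f_\kappa)=0$. It accepts other subjects only when $p(f_i)\geq1$ for some $i$. With $x,y,G,G',n'$ taken from pattern $i$, it then accepts

- $x$ when $p(\{x,y\})=0$;
- $y$ and the letters of $G'$ when $p(\{x,y\})=1$;
- the letters of $G$ when $p(\{x,y\})\neq1$; and
- $h$ when $p(\{x,y\})=2$ and $p(G')\geq n'$.

Policy $Q$ accepts every subject but $h$, with one restriction. If $q(f_i)=0$, then, with $G$ and $n$ taken from pattern $i$, it accepts a letter of $G$ only while $q(G)<n$.

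A history of $A$ without $h$ can be charged wholly to $Q$. In a run that ends with $h$, policy $P$ takes one $f_i$, then an $x$, and later a $y$, with at least $n'$ letters of $G'$ in between. The letters of $G$ in between go to $Q$, so there are at most $n$ of them. Hence pattern $i$ is matched. Conversely, given a match, charge to $P$ the subjects $f_i$ and $h$, the two occurrences, the letters of $G'$ between them, and the letters of $G$ outside them. Charge the rest to $Q$. This is a run. So $A\sqsubseteq B$ if and only if the corridor problem has no solution.

*Equivalence.* The upper bounds follow by testing two inclusions. For the lower bounds, (1) shows that $A(\alpha)\sqsubseteq B(\mathsf{true},\gamma_P,\gamma_Q)$ if and only if $A(\alpha)$ is equivalent to $B(\alpha,\gamma_P,\gamma_Q)$. ∎

**Proof of Theorem 4.2.** For (c), the number $K$ in Lemma A.2(b) does not depend on $N$. So the question is whether the Presburger sentence $\forall N\geq1\ \forall z\,(\mathit{Mem}_A\Rightarrow\mathit{Mem}_B)$ is true, which is decidable.

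For (a) and (b), a *tiling system* consists of $T,H,V$ as above, together with a prescribed tile for each corner of a square. We use two known facts.

- There is a fixed system for which deciding whether the $W\times W$ square can be tiled, given $W$ in binary, is NEXP-complete [Gottesman and Irani 2009, Theorem 2.2].
- It is undecidable whether a given system tiles some square with $W\geq2$. This is the usual encoding of the halting problem [van Emde Boas 1997]: the corners force a frame, whose bottom starts a Turing machine on blank tape and whose top requires it to have halted.

We describe a tiling by unary predicates $S,R,D$, and $X_\tau$ for $\tau\in T$, on $[N]$. (For the power of unary predicates with addition, see [Halpern 1991].) Each condition below is universally quantified over the values for which all arguments lie in $[N]$. The variable $w$ is subject to the premise $S(w)\wedge\neg S(w+1)$.

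1. $S(1)$, $\neg S(N)$, and $S(t+1)\Rightarrow S(t)$.
2. $R(t)\Leftrightarrow t=w$ for $t\leq w$, and $R(t+w)\Leftrightarrow R(t)$ for all $t$.
3. $D(t)\Leftrightarrow t=1$ for $t\leq w+1$, and $D(t+w+1)\Leftrightarrow D(t)$ for all $t$.
4. $R(t)\wedge D(t)\Leftrightarrow t=N$.
5. Each $t$ satisfies exactly one $X_\tau$. The tiles at $t$ and $t+1$ are related by $H$ unless $R(t)$, and those at $t$ and $t+w$ are related by $V$. Positions $1$, $w$, $N-w+1$, and $N$ carry the corner tiles.

Condition 1 says that $S=[W]$ for some $W<N$, so the premise forces $w=W$. Conditions 2 and 3 say that $R$ is the set of multiples of $W$ and $D$ is the set of numbers congruent to $1$ modulo $W+1$. The least positive number with both properties is $W^2$, so condition 4 says that $N=W^2$. Hence the conditions are satisfiable if and only if $N=W^2$ for some $W\geq2$ such that the $W\times W$ square can be tiled.

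After naming each compound argument by a new variable, the conditions take the form $\forall t_1\ldots t_n\,\psi$, where $\psi$ is a Boolean combination of simple inequalities and atoms $X(t_i)$. Lemma 4.3 reads each function only once, so we make copies, as is customary for dependency quantifiers [Peterson and Reif 1979]. For every predicate $X$ and $i\in[n]$, take a variable $t_{X,i}$ and a bit $\beta_{X,i}$. Let $\chi$ say that

- if $t_{X,i}=t_{X,i'}$ then $\beta_{X,i}=\beta_{X,i'}$, for all $X$ and $i\neq i'$; and
- if $t_{X,i}=t_{S,i}$ for all $X\neq S$ and all $i$, then $\psi$ holds with $\beta_{X,i}$ in place of $X(t_i)$ and $t_{S,i}$ in place of $t_i$.

Given functions $F_{X,i}$, put $\beta_{X,i}=F_{X,i}(t_{X,i})$. Then $\chi$ holds for all values of the variables exactly when the copies of each predicate coincide and satisfy $\forall t_1\ldots t_n\,\psi$.

Apply Lemma 4.3 to $\varphi=\neg\chi$. We obtain a template such that $\mathit{Quota}_N\not\sqsubseteq B_N$ if and only if $N=W^2$ for some $W\geq2$ whose square can be tiled. The two facts now give (b) and the lower bound in (a). The upper bound in (a) is that of Theorem 4.1(b). ∎

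**Proof of Theorem 4.5.** For (a), the monitor stores a history that reaches the same states as the history granted so far. This suffices to decide each request. After granting one, it appends the request, marks positions by Lemma 4.4, and sorts each maximal unmarked interval. The result is a product of $O(m^2k^3)$ powers of single requests, with exponents at most $t$, and the monitor stores it with the exponents in binary.

For (b), apply Lemma 4.3 with $k=2$ to the formula $t_1=t_2\wedge\beta_1\neq\beta_2$. For $F\colon[N]\to\{0,1\}$, let $u_F$ consist of the first $9N$ requests of a standard history followed by the encoding (2) of $F$ with $j=1$. Let $u'_F$ be the encoding of $F$ with $j=2$. By the claim in the proof of that lemma, $u_Fu'_{F'}$ is permitted if and only if $F\neq F'$. In particular, each $u_F$ is permitted. If $F\neq F'$, then a monitor grants all of $u'_F$ after $u_{F'}$ but not after $u_F$. So its memory differs after any two of the $2^N$ histories $u_F$, each of length $11N$. ∎

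For Theorem 4.6, we use an intermediate model. A *machine* has a finite input alphabet with a partial order $\preceq$, finitely many control states, one of them initial, and registers with initial values in $\{0,1\}$. A transition reads a letter, adds $-1$, $0$, or $1$ to each register, and moves to a *different* control state. A *computation* is a path from the initial state on which no register becomes negative. We require that every one-letter word have a computation. We also require two *sink* states, joined in both directions by transitions on every letter that change no register.

An input word is *$N$-legal* if no letter occurs more than $N$ times and, whenever $i\preceq j$, no prefix has more occurrences of $i$ than of $j$. The machine *survives $N$* if transitions can be chosen letter by letter, without lookahead, so as to form a computation on every $N$-legal word.

**Lemma A.3.** *From a machine, one can compute in polynomial time a conjunctive template $B$, with one agreement and two policies, such that $B_N$ is enforceable online if and only if the machine survives $N$.*

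*Proof.* Let $O$ be the set of transitions, and let $O_i$ be those that read $i$. For $y\in\mathbb N^O$, let $\Lambda$ be the following system of inequalities.

- For each register, its initial value plus the total effect of $y$ is nonnegative.
- For each control state, the number of transitions in $y$ that leave it, minus the number that enter it, is at most $1$ for the initial state and at most $0$ for the others.

As no transition is a loop, induction on length shows that a sequence of transitions is a computation exactly when the count vector of every prefix satisfies $\Lambda$. Each inequality says that a sum of at most $|O|$ terms $\pm y(o)$ is at most $0$ or $1$. We drop those with no terms.

For each letter $i$ and each $k\in[|O|]$, create a *block* $K_{ik}$ of subjects *of type $i$*. It contains an *option* $o^k$ for each $o\in O_i$, open to both policies. It also contains $|O_i|$ *fillers*, one open only to $P$ and the others only to $Q$. For $o\in O_i$, let $G_k(o)$ be the set of subjects in $K_{ik}$ that are open to $P$, other than $o^k$. The template is $B(\alpha,\gamma_P,\gamma_Q)$ with these limits.

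- **(V)** $v(u,z)\leq N$, for each option $u$ of type $i$ and filler $z$ of type $j$ with $i\preceq j$.
- **(Q)** $q(K_{ik})\leq(|O_i|-1)N$, for each block.
- **(P1)** $p(\{o^k\}\cup G_l(o))\leq N$, for all $o,k,l$.
- **(P2)** Each inequality of $\Lambda$, with its $k$th term replaced by $p(o^k)$ if the term is $y(o)$, and by $p(G_k(o))-N$ if it is $-y(o)$.

In (P2), different terms use disjoint groups, so we get a limit after moving the multiples of $N$ to the right. We make two observations.

(i) *Suppose that $y$ satisfies $\Lambda$, and let $n_i=y(O_i)$. If each filler of type $i$ occurs at most $N-n_i$ times, and $p(o^k)\leq y(o)$ and $q(o^k)\leq n_i-y(o)$ for all $o\in O_i$ and all $i,k$, then the assignment is sound.* Indeed, $p(G_k(o))\leq(n_i-y(o))+(N-n_i)=N-y(o)$, which gives (P1) and (P2). Also $q(K_{ik})\leq(|O_i|-1)n_i+(|O_i|-1)(N-n_i)$, which gives (Q).

(ii) *Suppose that each option of type $i$ occurs exactly $n_i$ times and each filler of type $i$ exactly $N-n_i$ times. In a sound assignment, the vector $y(o)=p(o^1)$ satisfies $\Lambda$ and $y(O_i)=n_i$.* Indeed, $K_{ik}$ makes $|O_i|N$ requests. So (Q), and (P1) with $k=l$, force $p(K_{ik})=N$. It follows that $y(O_i)=n_i$ and $p(G_l(o))=N-p(o^l)$. Now (P1) says that $p(o^k)\leq p(o^l)$ for all $k,l$. So all copies agree, and (P2) is $\Lambda$.

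Suppose that the machine survives $N$. For an admissible history, let $n_j$ be the largest number of occurrences of any option of a type $i\preceq j$. Then $n_i\leq n_j$ whenever $i\preceq j$. By (V), $n_j\leq N$ and each filler of type $j$ occurs at most $N-n_j$ times.

The charging strategy maintains an $N$-legal word with $n_j$ occurrences of each letter $j$, together with the surviving computation on it. A request raises each $n_j$ by at most one. The strategy appends the affected letters, larger ones first, which keeps the word legal. For $o\in O_i$, it charges the $t$th request by $o^k$ to $P$ if the $t$th letter $i$ was read by $o$, and to $Q$ otherwise. Fillers and probes leave no choice. By (i), the assignment is sound as long as the history is admissible. A request that makes the history inadmissible is charged to any policy open to it. By (1), (F1), and (F2), this yields a run on every history in $L(B_N)$.

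Conversely, suppose that $B_N$ has a charging strategy. To process an input letter $i$, submit one request by each option of type $i$. Let $w$ be the history submitted for an $N$-legal word with letter counts $n_i$. Let $w^+$ extend $w$ by $N-n_i$ requests from each filler of type $i$, for every $i$, and then by $h_Ph_Q$. Legality makes $w^+$ admissible.

We check that $w^+\in L(B_N)$. Pair off the input letters, and use two opposite sink transitions for each pair. If a letter is left over, use a one-step computation for it. The resulting vector $y$ satisfies $\Lambda$ and has $y(O_i)=n_i$. Charging $y(o)$ of the requests by each $o^k$ to $P$, and the rest to $Q$, is sound by (i).

So the strategy produces a run on $w^+$. By (F3) and (ii), the vector $(p(o^1))_{o\in O}$ of this run satisfies $\Lambda$ and sums to $n_i$ over $O_i$. This vector is already fixed at the end of $w$, and it cannot decrease as the input grows. Each input letter therefore adds exactly one transition, which reads that letter. All the successive vectors satisfy $\Lambda$, so these transitions form a computation, chosen without lookahead. ∎

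**Proof of Theorem 4.6.** For the upper bound, we use the one-token game for history-determinism (see [Bagnol and Kuperberg 2018]). A position is a pair $(x,x')$ of states of the automaton of $B$. The challenger names a request $r$ on which $x'$ has a successor. The defender moves $x$ along $r$, and then the challenger moves $x'$ along $r$. The defender loses exactly when she cannot move. This safety game has exponential size and can be solved in exponential time.

A charging strategy wins from $(0,0)$. Conversely, if $(x,x')$ is winning, then every history readable from $x'$ is readable from $x$. Suppose that $(x,x)$ is winning and $r$ is readable from $x$. The defender's winning move, to $x_1$ say, makes $(x_1,x_2)$ winning for every $r$-successor $x_2$ of $x$. So $(x_1,x_1)$ is winning, and whenever $rw$ is readable from $x$, the history $w$ is readable from $x_1$. Repeating this choice from $(0,0)$ gives a charging strategy.

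For EXPTIME-hardness, take an alternating Turing machine that uses polynomial space, and an input for it [Chandra et al. 1981]. We may assume that the initial configuration is not halting, that each non-halting configuration has two moves numbered $0$ and $1$, and that all branches halt within $T$ steps, where $T$ is exponential.

Our machine has two incomparable letters $0,1$ and a register for each pair of a tape cell and a symbol, equal to $1$ when the cell holds that symbol and $0$ otherwise. Its control records the Turing machine's state and head position. A step is simulated by two transitions. The first, on either letter, decrements a register of the scanned cell and remembers its symbol; only the correct symbol is possible. The second makes a move and increments the register of the symbol written. In a universal state the letter selects the move, and in an existential state either move is allowed on either letter. Acceptance leads to a sink, and rejection to a state without transitions. This machine survives $2T+1$ if and only if the input is accepted. Lemma A.3, with $N=2T+1$ in binary, completes the reduction.

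For undecidability, we use the method of Jančar [1995], in which one player may challenge the other's zero tests. Take a deterministic two-counter program that starts with zero counters, begins with an increment, and has no instruction that jumps to itself. Halting is undecidable for such programs. Use letters $inc_j,dec_j,zero_j$ for $j=1,2$, where the only strict relations are $dec_j\prec inc_j$.

The machine has the program's control and counters. At an increment of counter $j$, it reads $inc_j$ and executes the instruction. At a test of counter $j$, it reads $dec_j$, decrements, and takes the nonzero branch, or it reads $zero_j$ and takes the zero branch. On $zero_j$ it may instead decrement register $j$ and enter a sink. Any other letter at an instruction leads to a sink without changing a register. The halting state has no transitions.

If the program halts after $T$ steps, then its true sequence of letters followed by $inc_1$ is $(T+1)$-legal and has no computation. Suppose that it does not halt. The machine follows the program until the input first departs from the true sequence. The departure cannot be $dec_j$ at a zero counter, by legality. So it is a letter that does not fit the instruction, or $zero_j$ at a positive counter, and in both cases the machine can enter a sink. Thus the machine survives every $N$ if and only if the program does not halt. Now apply Lemma A.3. ∎

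**Proof of Proposition 5.1.** The automaton of $B$ is deterministic, so a shortest counterexample $wr$ has at most exponential length, and $w\in L(B)$. Fix a run of $A$ on $wr$ and the unique run of $B$ on $w$. Mark the positions of $w$ at which an atom of either portfolio changes, and sort the intervals between marks. Both runs on $w$ survive and reach the same states as before. As in Lemma A.2(a), they now have descriptions of polynomial size that can be checked in polynomial time. These descriptions certify non-inclusion: one also checks that some guard for $r$ holds in the state reached by $A$, and that none holds in the state reached by $B$. ∎

## References

- Bachmeier, G., M. Luttenberger, and M. Schlund (2015). Finite automata for the sub- and superword closure of CFLs. *LATA*.
- Bagnol, M. and D. Kuperberg (2018). Büchi good-for-games automata are efficiently recognizable. *FSTTCS*.
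- Barth, A. and J. C. Mitchell (2006). Managing digital rights using linear logic. *LICS*.
- Bonatti, P. A., N. Fornara, and A. Harth (2025). Towards a formal semantics of the Open Digital Rights Language (ODRL 2.2). *OPAL workshop*.
- Bose, S., D. Purser, and P. Totzke (2023). History-deterministic vector addition systems. arXiv:2305.01981.
- Chandra, A. K., D. C. Kozen, and L. J. Stockmeyer (1981). Alternation. *J. ACM* 28.
- Erlich, E., M. Grobler, S. Guha, I. Jecker, K. Lehtinen, and M. Zimmermann (2022). History-deterministic Parikh automata. arXiv:2209.07745.
- Gottesman, D. and S. Irani (2009). The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. arXiv:0905.2419.
- Halpern, J. Y. (1991). Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. *J. Symbolic Logic* 56.
- Holzer, M., S. Katzenbeisser, and C. Schallhart (2004). Towards formal semantics for ODRL. *First International ODRL Workshop*.
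- Iannella, R. (2002). Open Digital Rights Language (ODRL), version 1.1.
- Jančar, P. (1995). Undecidability of bisimilarity for Petri nets and some related problems. *Theoretical Computer Science* 148.
- Konnov, I., H. Veith, and J. Widder (2017). On the completeness of bounded model checking for threshold-based distributed algorithms: reachability. *Information and Computation* 252.
- Meyer, A. R. and L. J. Stockmeyer (1972). The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*.
- Mustafa, D. M., et al. (2026). Sort-stratified semantics for temporal conflict detection in ODRL policies. arXiv:2606.23442.
- Peterson, G. L. and J. H. Reif (1979). Multiple-person alternation. *FOCS*.
- Pucella, R. and V. Weissman (2006). A formal foundation for ODRL. arXiv:cs/0601085.
- Salas, J. O., et al. (2025). Evaluation and comparison semantics for ODRL. arXiv:2509.05139.
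- Salas, J. O., P. Pareti, and G. Konstantinidis (2026). ODRL policy comparison through normalisation. arXiv:2603.12926.
- van Emde Boas, P. (1997). The convenience of tilings. In *Complexity, Logic, and Recursion Theory*.
- Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.
- Zetzsche, G. (2016). The complexity of downward closure comparisons. *ICALP*.
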